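\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Bf}{\mathbb{B}_4}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\true}{\mathtt{tt}}
\newcommand{\false}{\mathtt{ff}}
\newcommand{\dia}[1]{\langle #1\rangle\,}
\newcommand{\rdia}[1]{\langle{\cdot}\,#1\,{\cdot}\rangle\,}
\newcommand{\pdia}[1]{\langle{\cdot}\,#1\,{\cdot}\rangle_{\mathbf p}\,}
\newcommand{\rbox}[1]{[{\cdot}\,#1\,{\cdot}]\,}
\newcommand{\qin}{\mathit{in}}
\newcommand{\qout}{\mathit{out}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\lx}{\mathsf{x}}
\newcommand{\ly}{\mathsf{y}}
\newcommand{\lgood}{\mathsf{g}}
\newcommand{\lbad}{\mathsf{b}}
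\newcommand{\lblank}{\mathsf{o}}

\title{Compiling Robust Linear Dynamic Logic:\\ Unambiguity for Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Linear Dynamic Logic (rLDL) expresses all $\omega$-regular properties and
uses five truth values to measure how badly a property is violated. Neider,
Weinert, and Zimmermann compile an rLDL formula of size $n$ into a
non-deterministic B\"uchi automaton with $2^{\Oh(n\log n)}$ states.

We construct an \emph{unambiguous} B\"uchi automaton with $2^{\Oh(n)}$ states.
This is optimal up to the constant in the exponent, and it improves the published
bound for unambiguous automata even for plain LDL. For the alternative last-match
semantics of rLDL, whose compilation was left open, we show that the worst-case
number of states is $\Theta(n\log n)$ for alternating automata and
$2^{\Theta(n\log n)}$ for B\"uchi automata, given at least three atomic
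propositions. We also lower the cost of translating rLDL into LDL from triply
exponential to cubic, with equal subformulas shared. Finally, we extend the
unambiguous construction to prompt operators whose time bound is given.
\end{abstract}

\section{Introduction}

Most algorithms for Linear Temporal Logic (LTL) begin by turning a formula of
size $n$ into a B\"uchi automaton with $2^{\Oh(n)}$ states~\cite{VW94}. The
classical construction delivers more than this exponential compilation property.
Its automata are \emph{unambiguous}: no trace has two accepting runs. They are
even \emph{separated}: no trace is accepted from two different states.
Unambiguity matters in probabilistic verification, since the probability that a
Markov chain satisfies an unambiguous automaton is computable in polynomial
time~\cite{BKKMW}.

Linear Dynamic Logic (LDL)~\cite{Vardi11} guards the temporal operators with
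regular expressions and thereby captures the $\omega$-regular languages. It
translates into alternating B\"uchi automata with linearly many
states~\cite{FZ17}, so the breakpoint construction of Miyano and
Hayashi~\cite{MH84} yields B\"uchi automata with $2^{\Oh(n)}$ states. These are
in general ambiguous. Li, Schewe, and Vardi~\cite{LSV23} replace breakpoints by
total preorders and turn a weak alternating automaton with $N$ states into an
unambiguous one with roughly $(0.53N)^N$ states. Earlier, Preugschat and
Wilke~\cite{PW17} obtained backward deterministic automata with $(N+1)^N$ states.
To our knowledge, $2^{\Oh(n\log n)}$ is thus the best published bound for
compiling LDL into unambiguous automata.

Neider, Weinert, and Zimmermann~\cite{NWZ19,NWZ22} introduced robust LDL (rLDL)
by equipping LDL with the five truth values of robust LTL~\cite{TN16}. Their main
theorem~\cite[Theorem~3]{NWZ19} compiles rLDL, via alternating parity automata,
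into non-deterministic B\"uchi automata with $2^{\Oh(n\log n)}$
states.\footnote{Bounds, numbering, and open questions are quoted from the
conference version~\cite{NWZ19}. We have not compared the constructions in the
journal version~\cite{NWZ22}. We claim no priority for the bound $2^{\Oh(n)}$
\emph{without} unambiguity, which follows by~\cite{MH84} from any linear
translation into weak alternating automata.} They ask whether their translation
into alternating automata extends without blowup to a second semantics, in which
the last match decides when a guard has finitely many matches. They also
translate rLDL into LDL, at triply exponential cost, and ask about lower bounds
for this translation.

\subsubsection*{Our Contributions}

In Section~\ref{sec:main}, we prove our main result: every rLDL formula of size
$n$ compiles into an unambiguous B\"uchi automaton with $2^{\Oh(n)}$ states
(Theorem~\ref{thm:main}). The idea is to keep breakpoints, but to place each one
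at the earliest possible position. Two sets suffice to verify that a position is
the earliest, so no preorder has to be stored. The exponent is optimal up to a
constant factor. Moreover, over three atomic propositions, ``unambiguous'' cannot
be strengthened to ``separated'' (Theorem~\ref{thm:lower}). We then translate
rLDL into LDL formulas of size $\Oh(n^3)$, with equal subformulas shared
(Theorem~\ref{thm:ldl}), and draw the algorithmic consequences.

In Section~\ref{sec:last}, we settle the question about the last-match semantics.
Over three or more atomic propositions a blowup is unavoidable, and it is exactly
a logarithmic factor in the number of states of an alternating automaton
(Theorem~\ref{thm:last}). In Section~\ref{sec:prompt}, we add prompt operators
and obtain unambiguous automata with $(k+2)^{\Oh(n)}$ states for every given time
bound $k$. We do not treat the problem of deciding whether a suitable $k$ exists.

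\section{Preliminaries}

We fix a finite non-empty set $P$ of atomic propositions and let $\Sigma=2^P$. A
trace is a word $w=w(0)w(1)\cdots\in\Sigma^\omega$. The set $\Bf$ consists of the
truth values $0000\prec0001\prec0011\prec0111\prec1111$.

\subsection{Robust Linear Dynamic Logic}
\label{sec:semantics}

We recall the logic of~\cite{NWZ19}. Formulas and guards are generated by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid
\varphi\to\varphi\mid\rdia r\varphi\mid\rbox r\varphi,
\qquad
r::=\phi\mid\varphi?\mid r+r\mid r;r\mid r^*,
\]
where $p\in P$ and $\phi$ is propositional. The length $|r|$ is the number of
nodes in the syntax tree of $r$, whose leaves are the atoms $\phi$ and
$\varphi?$. The size $|\varphi|$ is the number of distinct subformulas, including
those in tests, plus the length of the guard of each distinct diamond or box
subformula. Up to a constant factor this is the measure of~\cite{NWZ19}, with
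equal subformulas shared. Our lower bounds do not rely on sharing.

Fix a trace $w$. We write $V_i(t,\varphi)$ for the $i$-th bit of the value of
$\varphi$ at position $t$, and $R_i(t,r)$ for the set of positions at which a
match of $r$ starting at $t$ ends. We have $R_i(t,\phi)=\{t+1\}$ if
$w(t)\models\phi$, and $R_i(t,\theta?)=\{t\}$ if $V_i(t,\theta)=1$. Otherwise
these sets are empty. The operators $+$, $;$, and ${}^*$ denote union,
composition, and reflexive transitive closure of the resulting relations on
positions.

All bits of $p$ are $1$ if $p\in w(t)$, and all are $0$ otherwise. Conjunction
and disjunction act bitwise. Every bit of $\neg\varphi$ is $1-V_1(t,\varphi)$.
The value of $\varphi_0\to\varphi_1$ is $1111$ if the value of $\varphi_0$ is at
most that of $\varphi_1$, and it is the value of $\varphi_1$ otherwise.

For $\rdia r\psi$ and $\rbox r\psi$ at position $t$, split $R_i=R_i(t,r)$ into
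\emph{good} and \emph{bad} matches:
\[
G_i=\{u\in R_i\mid V_i(u,\psi)=1\},\qquad B_i=R_i\setminus G_i .
\]
The $i$-th bit of $\rdia r\psi$ is $1$ iff $G_i\neq\emptyset$. The $i$-th bit of
$\rbox r\psi$ is $\max\{b'_1,\dots,b'_i\}$. Here $b'_i=1$ if $R_i=\emptyset$, and
otherwise $b'_i=1$ iff the following condition holds.
\[
\begin{array}{l|cccc}
 & i=1&i=2&i=3&i=4\\\hline
R_i\text{ infinite}&B_1=\emptyset&B_2\text{ finite}&G_3\text{ infinite}&G_4\ne\emptyset\\
R_i\text{ finite and non-empty}&B_1=\emptyset&B_2=\emptyset&G_3\neq\emptyset&G_4\ne\emptyset
\end{array}
\]
Our upper bounds use only the following consequence of this definition.
\begin{quote}
$(\ast)$ Each bit of a diamond or box formula is a fixed Boolean function of
which of the sets $G_1,\dots,G_4,B_1,\dots,B_4$ are empty and which are finite.
\end{quote}

All values lie in $\Bf$~\cite[Lemma~2]{NWZ19}. Let $L(\varphi,\beta)$ be the set
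of traces on which $\varphi$ has value at least $\beta$ at position $0$. For
$\beta=0^{i-1}1^{5-i}$ this means $V_i(0,\varphi)=1$. We ignore the trivial case
$\beta=0000$ in proofs. On formulas without implications, the first bit is the
classical semantics of LDL. We write LDL operators without dots, as $\dia r\psi$
and $[r]\,\psi$.

\subsection{Automata}

We assume familiarity with automata on infinite words~\cite{GTW02}. B\"uchi
automata are non-deterministic unless stated otherwise, and they may have several
initial states. An alternating B\"uchi automaton is weak if no strongly connected
component contains both accepting and rejecting states. Weak automata are a
special case of alternating parity automata.

\subsection{Match Graphs}
\label{sec:graphs}

Following~\cite{FZ17}, we represent a guard $r$ by a Thompson automaton with
tests. Its state set $Q$ has two states $\qin_s$ and $\qout_s$ for each node $s$
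of the syntax tree. An atom $s$ contributes an edge from $\qin_s$ to $\qout_s$
labeled by $s$. If $s$ is propositional, we call this a \emph{letter edge}. The
other nodes contribute $\varepsilon$-edges:
\[
\begin{array}{ll}
s=s_0+s_1:&\qin_s\to\qin_{s_j}\ \text{ and }\ \qout_{s_j}\to\qout_s\quad(j=0,1),\\
s=s_0;s_1:&\qin_s\to\qin_{s_0},\quad\qout_{s_0}\to\qin_{s_1},\quad\qout_{s_1}\to\qout_s,\\
s=s_0^*:&\qin_s\to\qin_{s_0},\quad\qout_{s_0}\to\qin_s,\quad\qin_s\to\qout_s.
\end{array}
\]
The \emph{fragment} of $s$ consists of the states of $s$ and its descendants. It
is entered only at $\qin_s$ and left only at $\qout_s$, and the walks from
$\qin_s$ to $\qout_s$ inside it spell out $s$.

Fix a trace $w$ and a bit $i$. An edge is \emph{silent at $t$} if it is an
$\varepsilon$-edge or carries a test $\theta?$ with $V_i(t,\theta)=1$. Write
$q\to_tq'$ if $q'$ is reached from $q$ by edges that are silent at $t$, followed
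by one letter edge satisfied by $w(t)$. The \emph{match graph} has vertex set
$Q\times\N$ and an edge from $(q,t)$ to $(q',t+1)$ whenever $q\to_tq'$. The
vertex $(q,t)$ lies on \emph{level} $t$. It is \emph{final} if edges silent at
$t$ lead from $q$ to $\qout_r$. By induction on $r$, we have $u\in R_i(t,r)$ iff
$(\qin_r,t)$ reaches a final vertex on level $u$. Paths may have length zero
unless stated otherwise.

If $r$ guards $\psi$, a final vertex on level $u$ is \emph{good} if
$V_i(u,\psi)=1$, and \emph{bad} otherwise. The edges leaving level $t$ and the
good and bad vertices on it depend only on $w(t)$ and on the values at $t$ of
$\psi$ and of the tests.

\section{Compiling Robust Linear Dynamic Logic}
\label{sec:main}

Our main result is the following.

\begin{theorem}
\label{thm:main}
For every rLDL formula $\varphi$ of size $n$ and every $\beta\in\Bf$, both
$L(\varphi,\beta)$ and its complement are recognized by unambiguous B\"uchi
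automata with $2^{\Oh(n)}$ states. States are encoded by $\Oh(n)$ bits, and
initial states, accepting states, and transitions can be recognized in polynomial
time.
\end{theorem}

We first show how an unambiguous automaton solves a layered system of fixed-point
equations. Then we describe an rLDL formula by such a system with linearly many
variables.

\subsection{From Equations to Unambiguous Automata}

A \emph{system} over a finite alphabet consists of a finite set $X$ of variables,
partitioned into layers $X_1,X_2,\ldots$, and a function $F$. This function maps
a letter $a$ and sets $T,T',U\subseteq X$ to a set $F(a,T,T',U)\subseteq X$. We
write $X_{<\ell}$ for the union of the layers below $X_\ell$ and require that
\begin{itemize}
\item $F$ is monotone in $U$, and
\item $F(a,T,T',U)\cap X_\ell$ depends only on $a$, $T\cap X_{<\ell}$,
$T'\cap X_{<\ell}$, and $U\cap X_\ell$.
\end{itemize}
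A sequence $T_0T_1\cdots$ of subsets of $X$ is \emph{consistent} with a word $w$
if
\[
T_t=F(w(t),T_t,T_{t+1},T_{t+1})\qquad\text{for all }t.
\]
So the rule for a variable at $t$ may use lower layers at $t$ and $t+1$
arbitrarily, and its own layer at $t+1$ positively. The \emph{solution} on $w$ is
defined layer by layer: with the lower layers fixed, $(T_t\cap X_\ell)_t$ is the
pointwise least sequence that satisfies the equations for $X_\ell$. We write
$x(t)$ for $x\in T_t$. Systems are a convenient notation for alternation-free
fixed points, or equivalently for weak alternating automata.

\begin{example}
The equation $e(t)=(p\in w(t))\vee e(t+1)$ describes ``eventually $p$''. On a
trace without $p$, making $e$ true everywhere is consistent, but it is not the
solution. An automaton must reject such guesses, which are never justified by any
finite deadline.
\end{example}

Given a consistent sequence, put $F_t(U)=F(w(t),T_t,T_{t+1},U)$. The variables
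justified at $t$ by the deadline $d$ are
\[
U^d_t=\emptyset\quad\text{for }t\ge d,\qquad
U^d_t=F_t(U^d_{t+1})\quad\text{for }t<d.
\]
Monotonicity and backward induction on $t$ give
\begin{equation}
\label{eq:chain}
U^d_t\subseteq U^{d+1}_t\subseteq T_t .
\end{equation}
Position $t$ is \emph{settled} if $U^d_t=T_t$ for some $d>t$.

\begin{lemma}
\label{lem:settled}
For a consistent sequence, the following are equivalent: (i) it is the solution;
(ii) all positions are settled; (iii) infinitely many positions are settled.
\end{lemma}

\begin{proof}
Let $U_t=\bigcup_dU^d_t$. The chains~\eqref{eq:chain} become stationary, so
$U_t=F_t(U_{t+1})$. The maps $F_t$ act on each layer separately. By backward
induction, every sequence satisfying the equations of $X_\ell$, with lower layers
taken from $(T_t)_t$, contains all $U^d_t\cap X_\ell$. Hence $(U_t\cap X_\ell)_t$
is the least such sequence. By induction on $\ell$, the sequence $(T_t)_t$ is
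therefore the solution iff $T_t=U_t$ for all $t$. This shows that (i) and (ii)
are equivalent.

If $U^d_{t+1}=T_{t+1}$ with $d>t+1$, then $U^d_t=F_t(T_{t+1})=T_t$. So the
predecessor of a settled position is settled, and (iii) is equivalent to (ii).
\end{proof}

Our automaton guesses the exact set of true variables, as in~\cite{VW94,BRV04},
and checks the guess between breakpoints, as in~\cite{MH84}. That the earliest
times of justification are unique is also the starting point of~\cite{LSV23},
where the order of all these times is stored. We compare them with just two
deadlines: the next breakpoint and the position before it.

\begin{lemma}
\label{lem:uba}
For every system with $N$ variables and every $\mathcal I\subseteq2^X$, there is
an unambiguous B\"uchi automaton with $2^N+4^N$ states that accepts a word iff
its solution satisfies $T_0\in\mathcal I$. The first components of the states on
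the accepting run form the solution.
\end{lemma}

\begin{proof}
There are $2^N$ \emph{breakpoint states} $(T)$ with $T\subseteq X$, and $4^N$
\emph{inner states} $(T,U,U^-)$ with $U^-\subseteq U\subseteq T\subseteq X$. The
breakpoint states are accepting, and those with $T\in\mathcal I$ are initial.

Consider a letter $a$, a source state with first component $T$, and a target
state with first component $T'$. Let $H(\cdot)=F(a,T,T',\cdot)$ and define
\[
(U,U^-)=
\begin{cases}
(H(\emptyset),\emptyset)&\text{if the target is }(T'),\\
(H(A),H(A^-))&\text{if the target is }(T',A,A^-).
\end{cases}
\]
The transition exists iff $T=H(T')$ and one of the following holds:
\begin{enumerate}
\item the source is the inner state $(T,U,U^-)$;
\item source and target are breakpoint states, and $U=T$;
\item the source is a breakpoint state, the target is an inner state, $U=T$, and
$U^-\ne T$.
\end{enumerate}

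Take an accepting run. Its first components $T_0T_1\cdots$ are consistent. Let
$s<d$ be consecutive positions with breakpoint states. For $s\le t<d$, the pair
$(U,U^-)$ of the transition leaving position $t$ is $(U^d_t,U^{d-1}_t)$. Indeed,
this holds for $t=d-1$ by definition, and it propagates backwards by condition~1.
Conditions~2 and~3 now say that $U^d_s=T_s$, and that $d=s+1$ or
$U^{d-1}_s\ne T_s$. By~\eqref{eq:chain}, this is equivalent to
\begin{equation}
\label{eq:next}
d=\min\{d'>s\mid U^{d'}_s=T_s\}.
\end{equation}
In particular, infinitely many positions are settled, so $T_0T_1\cdots$ is the
solution by Lemma~\ref{lem:settled}. Position $0$ is a breakpoint, and
\eqref{eq:next} determines all later ones. These determine the inner states.
Hence the accepting run is unique, and it exists only if $T_0\in\mathcal I$.

Conversely, let the solution satisfy $T_0\in\mathcal I$. All positions are
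settled, so~\eqref{eq:next} defines infinitely many breakpoints, starting from
$0$. Put $(T_s)$ at each breakpoint $s$. At any other position $t$ put
$(T_t,U^d_t,U^{d-1}_t)$, where $d$ is the next breakpoint. This is a state
by~\eqref{eq:chain}. Consistency, the definition of $U^d_t$, and~\eqref{eq:next}
show that we obtain an accepting run.
\end{proof}

\subsection{From Formulas to Equations}

By $(\ast)$, we have to express that a set of matches is non-empty and that it is
finite. Each of these takes one layer.

\begin{lemma}
\label{lem:system}
For every rLDL formula $\varphi$ of size $n$ there is a system with $\Oh(n)$
variables, among them $v_{\chi,i}$ for each subformula $\chi$ and bit $i$, such
that on every trace the solution satisfies $v_{\chi,i}(t)$ iff $V_i(t,\chi)=1$.
The function $F$ is computable in polynomial time.
\end{lemma}

\begin{proof}
We treat the subformulas bottom-up and always place new layers above the existing
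ones. If $\chi$ is atomic or has a Boolean main connective, then $v_{\chi,i}(t)$
is a Boolean function of $w(t)$ and of lower variables at $t$. We take this
function as its rule.

Let $\chi$ be $\rdia r\psi$ or $\rbox r\psi$. For each bit $i$, consider the
match graph of $r$. Let $Z$ be its set of good vertices or its set of bad
vertices. For both choices, add a layer $\{e_q\mid q\in Q\}$ and then a layer
$\{f_q\mid q\in Q\}$, with the rules
\[
e_q(t)=\bigl((q,t)\in Z\bigr)\vee\bigvee_{q\to_tq'}e_{q'}(t+1),
\qquad
f_q(t)=\neg e_q(t)\vee\bigwedge_{q\to_tq'}f_{q'}(t+1).
\]
These rules have the required form, because $\to_t$ and membership in $Z$ are
computable in polynomial time from $w(t)$ and lower variables at $t$.

In the solution, $e_q(t)$ holds iff $(q,t)$ reaches $Z$. We claim that $f_q(t)$
holds iff $(q,t)$ reaches only finitely many vertices of $Z$. The set of vertices
with this property satisfies the equation for $f$, as the graph is finitely
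branching. So it contains the least solution. Conversely, suppose that $(q,t)$
reaches no vertex of $Z$ on a level $\ge t+c$. We show $f_q(t)$ by induction on
$c$. For $c=0$ we have $\neg e_q(t)$. For $c>0$, every successor satisfies the
hypothesis with $c-1$. This proves the claim.

Levels are finite. Thus the variables $e_{\qin_r}$ and $f_{\qin_r}$ tell whether
$G_i$ and $B_i$ are empty and whether they are finite. By $(\ast)$, they
determine the variables $v_{\chi,i}$, which form one more layer. Altogether,
$\chi$ contributes $\Oh(|r|)$ variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta=0^{i-1}1^{5-i}$. Apply Lemma~\ref{lem:uba} to the system of
Lemma~\ref{lem:system}, once with $\mathcal I=\{T\mid v_{\varphi,i}\in T\}$ and
once with its complement. Testing a transition takes at most three evaluations
of $F$.
\end{proof}

Since LDL is the first bit of rLDL, Theorem~\ref{thm:main} also compiles LDL into
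unambiguous automata with $2^{\Oh(n)}$ states.

\subsection{Lower Bounds}
\label{sec:lower}

Next, we show that Theorem~\ref{thm:main} is tight in two respects. We use a
standard fooling argument.

\begin{lemma}
\label{lem:fool}
Let $u_1,\dots,u_K$ be finite words and $v_1,\dots,v_K$ traces such that
$u_jv_{j'}\in L$ iff $j=j'$. Then every B\"uchi automaton for $L$ has at least
$K$ states, and every alternating parity automaton for $L$ has at least
$\log_2K$ states.
\end{lemma}

\begin{proof}
Choose an accepting run of the B\"uchi automaton on each $u_jv_j$. The states
reached after the prefixes $u_j$ are pairwise distinct, since otherwise two runs
could be spliced. Whether an alternating parity automaton accepts $uv$ depends
only on $u$ and on the set of states that accept $v$. These sets must be pairwise
distinct for $v_1,\dots,v_K$.
\end{proof}

If $|P|\ge3$, we fix five distinct letters $\lx,\ly,\lgood,\lbad,\lblank$ and
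identify each with a propositional formula that defines it. Given a \emph{frame
length} $\ell$, a letter $\mathsf c$, and $0\le j<\ell$, the \emph{frame}
$\mathsf c_j$ is the word of length $\ell$ with $\mathsf c$ at offset $j$ and
$\lblank$ elsewhere. We write $\true^\ell$ for the guard $\true;\dots;\true$ with
$\ell$ atoms. The second part of the next proof adapts Michel's permutation
argument for B\"uchi complementation~\cite{Michel88}.

\begin{theorem}
\label{thm:lower}
Let $h\ge1$.
\begin{enumerate}
\item Some LDL formula of size $\Oh(h)$ requires B\"uchi automata with at least
$2^h$ states.
\item If $|P|\ge3$, some LDL formula of size $\Oh(h)$ requires separated B\"uchi
automata with at least $h!$ states.
\end{enumerate}
The same bounds therefore hold for rLDL with $\beta=1111$.
\end{theorem}

\begin{proof}
The first claim is folklore. Take
$[\true^*]\,\bigl((p\wedge\dia{\true^h}p)\vee(\neg p\wedge\dia{\true^h}\neg p)\bigr)$
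and apply Lemma~\ref{lem:fool} to the pairs $(u,u^\omega)$ with
$u\in\{\emptyset,\{p\}\}^h$.

For the second claim, let
\[
\varphi=[\true^*]\,
\dia{\bigl(((\neg\lx)?;\true^h)+(\lx?;(\neg\ly)^*;\ly?)\bigr)^*}\lgood .
\]
Think of a token that jumps from an $\lx$ to the next $\ly$, and that moves $h$
positions forward from any other letter. Then $\varphi$ says that the token
visits a $\lgood$ wherever it starts. With frame length $h$, define for each
permutation $\pi$ of $\{0,\dots,h-1\}$
\[
z_\pi=\lgood_{\pi(0)}\;\lx_{\pi(1)}\ly_{\pi(0)}\;\lx_{\pi(2)}\ly_{\pi(1)}\cdots
\lx_{\pi(h-1)}\ly_{\pi(h-2)} .
\]
On concatenations of such words, the token advances by one frame in each move.
Suppose it is at offset $\pi(j)$ in the first frame of $z_\pi$. If $j=0$, it
visits $\lgood$. Otherwise it visits no $\lgood$ in this copy of $z_\pi$, jumps
exactly once, and leaves at offset $\pi(j-1)$. Hence $z_\pi^\omega$ satisfies
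$\varphi$.

Take an accepting run of a separated automaton for $\varphi$ on $z_\pi^\omega$.
The states at the beginnings of the copies of $z_\pi$ all accept $z_\pi^\omega$,
so they are one and the same initial state $s_\pi$. Thus $s_\pi$ has a
$z_\pi$-loop through an accepting state. Suppose that $s_\pi=s_\sigma$ with
$\pi\ne\sigma$. The permutation $\sigma^{-1}\pi$ is not increasing, so there is
$j\ge1$ with
\[
c=\sigma^{-1}(\pi(j-1))-\sigma^{-1}(\pi(j))>0 .
\]
The automaton accepts $(z_\pi z_\sigma^c)^\omega$. However, $z_\pi$ takes a token
from offset $\pi(j)$ to $\pi(j-1)$, and $z_\sigma^c$ takes it back to $\pi(j)$,
without any visit to $\lgood$. So this trace violates $\varphi$, a contradiction.
The states $s_\pi$ are therefore pairwise distinct.
\end{proof}

\subsection{Expressiveness}

The logics rLDL and LDL are equally expressive~\cite[Theorem~5]{NWZ19}. The
translation given there passes through automata and produces test-free formulas
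of triply exponential size. If tests are kept, a cubic translation is possible.

\begin{theorem}
\label{thm:ldl}
For every rLDL formula $\varphi$ of size $n$, one can compute in polynomial time
LDL formulas $\varphi_1,\dots,\varphi_4$ of size $\Oh(n^3)$, with equal
subformulas shared, such that a trace satisfies $\varphi_i$ iff
$V_i(0,\varphi)=1$.
\end{theorem}

The difficulty is to express that a guard has infinitely many matches. The rule
for $f_q$ in Lemma~\ref{lem:system} has no direct counterpart in LDL, whose
operators speak only about reachability. We therefore reduce infinity to linearly
many nested reachability questions. As in the ranking argument of Kupferman and
Vardi~\cite{KV01}, the number of vertices per level drops in each round. Here we
also discard the levels on which it does not drop.

Consider a match graph with $m=|Q|$. For a set $Y$ of vertices, let $\Pre(Y)$ be
the set of vertices with a path of \emph{positive} length to $Y$. Given a set $Z$
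of vertices, let $C^0=\Pre(Z)$ and $M^0=\N$, and define
\begin{align*}
M^{j+1}&=\{t\mid\text{level $t$ contains a vertex of }C^j\setminus\Pre(C^j)\},\\
C^{j+1}&=\{(q,t)\in C^j\cap\Pre(C^j)\mid t\in M^{j+1}\},\\
Y^j&=\{(q,t)\in C^j\mid M^{j+1}\text{ contains no }u\ge t\}.
\end{align*}

\begin{lemma}
\label{lem:rounds}
A vertex reaches infinitely many vertices of $Z$ iff it lies in
$\Pre(Y^0\cup\dots\cup Y^m)$.
\end{lemma}

\begin{proof}
Let $W$ be the set of vertices that reach infinitely many vertices of $Z$. The
level of a vertex in $Y^j$ is not in $M^{j+1}$. So this vertex reaches a later
vertex of $C^j$, which again lies in $Y^j$. Iterating, it reaches vertices of
$C^j\subseteq\Pre(Z)$ on arbitrarily high levels. Hence $\Pre(Y^j)\subseteq W$.

For the converse, note that all vertices of $C^j$ lie on levels in $M^j$, so
$M^{j+1}\subseteq M^j$. On a level in $M^{j+1}$, the set $C^{j+1}$ has fewer
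vertices than $C^j$. Thus $C^j$ has at most $m-j$ vertices per level for
$j\le m$, which gives $C^m=\emptyset$ and $M^{m+1}=\emptyset$. Let $j\le m$ be
least such that $M^{j+1}$ is finite. Then $M^0,\dots,M^j$ are infinite.

By finite branching, each vertex of $W$ has a successor in $W$, and so starts an
infinite path inside $W$. We show by induction on $j'\le j$ that $C^{j'}$
contains all vertices of $W$ on levels in $M^{j'}$. For $j'=0$ this is
$W\subseteq\Pre(Z)$. Let $j'<j$, and let $v\in W$ lie on a level in
$M^{j'+1}\subseteq M^{j'}$. Then $v\in C^{j'}$. An infinite path from $v$ inside
$W$ meets a later level in $M^{j'}$, so $v\in\Pre(C^{j'})$. Hence
$v\in C^{j'+1}$.

Finally, let $v\in W$ be arbitrary. An infinite path from $v$ inside $W$ meets a
later level of $M^j$ that lies above all of $M^{j+1}$. Its vertex on that level
belongs to $Y^j$.
\end{proof}

A family $\xi=(\xi_q)_{q\in Q}$ of LDL formulas \emph{defines} the set of
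vertices $(q,t)$ such that $\xi_q$ holds at $t$.

\begin{lemma}
\label{lem:pre}
Let $r$ be an LDL guard and $\xi$ a family of LDL formulas. There is a family
$\pre(\xi)$ that, on every trace, defines $\Pre(Y)$ for the set $Y$ defined by
$\xi$. It adds $\Oh(|r|^2)$ to the joint size of $\xi$ and the tests of $r$.
\end{lemma}

\begin{proof}
A path of positive length in the match graph corresponds to a walk in the
Thompson automaton that respects the trace and the tests, and that ends with a
letter edge. Call such a walk \emph{successful} if it ends in $Y$. We first
define, bottom-up, a formula $I_s$ saying that a successful walk starts at
$\qin_s$ and stays in the fragment of $s$. If $s$ is a propositional atom $\phi$,
let $I_s=\dia\phi\xi_{\qout_s}$. If $s$ is a test, let $I_s=\false$. Further, let
\[
I_{s_0+s_1}=I_{s_0}\vee I_{s_1},\qquad
I_{s_0;s_1}=I_{s_0}\vee\dia{s_0}I_{s_1},\qquad
I_{s_0^*}=\dia{s_0^*}I_{s_0}.
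\]
Next we define, top-down, formulas $J_s$ and $O_s$ saying that a successful walk
starts at $\qin_s$ and at $\qout_s$, respectively. A walk from $\qin_s$ either
stays in the fragment of $s$ or first leaves it at $\qout_s$. So we put
\[
J_s=I_s\vee\dia sO_s .
\]
The state $\qout_r$ has no outgoing edge, so $O_r=\false$. Every other state
$\qout_s$ has exactly one outgoing edge, an $\varepsilon$-edge, and $O_s$ is the
formula of its target:
\[
\begin{array}{ll}
s=s_0+s_1:&O_{s_0}=O_{s_1}=O_s,\\
s=s_0;s_1:&O_{s_1}=O_s\ \text{ and }\ O_{s_0}=J_{s_1},\\
s=s_0^*:&O_{s_0}=J_s.
\end{array}
\]
Treating right children before left ones shows that this definition is not
circular. The formulas $J_s$ and $O_s$ form $\pre(\xi)$. There are $\Oh(|r|)$ new
subformulas, and their guards have length at most $|r|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldl}]
Let $r$ be an LDL guard and $\psi$ an LDL formula. Consider the match graph of
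$(r;\psi?);\true$, and let $Z=\{\qout_\alpha\}\times\N$, where $\alpha$ is the
last atom. The set $Z$ is defined by a family $\zeta$ of constants $\true$ and
$\false$. The vertex $(q_I,t)$, for the initial state $q_I$, reaches
$(\qout_\alpha,u+1)$ iff $u$ is a match of $r$ from $t$ that satisfies $\psi$.
Put $\xi^0=\pre(\zeta)$ and
\begin{align*}
\mu^{j+1}&=\bigvee_{q\in Q}\bigl(\xi^j_q\wedge\neg\pre(\xi^j)_q\bigr),&
\xi^{j+1}_q&=\xi^j_q\wedge\pre(\xi^j)_q\wedge\mu^{j+1},\\
\eta_q&=\bigvee_{j\le m}\bigl(\xi^j_q\wedge[\true^*]\,\neg\mu^{j+1}\bigr),&
\mathrm{Inf}(r,\psi)&=\pre(\eta)_{q_I}.
\end{align*}
Then $\mu^j$, $\xi^j$, and $\eta$ define $M^j$, $C^j$, and
$Y^0\cup\dots\cup Y^m$. By Lemma~\ref{lem:rounds}, $\mathrm{Inf}(r,\psi)$ holds
iff infinitely many matches of $r$ satisfy $\psi$. We applied Lemma~\ref{lem:pre}
$\Oh(|r|)$ times, so the added size is $\Oh(|r|^3)$.

Now define $\chi_1,\dots,\chi_4$ bottom-up for all subformulas $\chi$ of
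$\varphi$. Atoms and Boolean connectives add constant size. For a diamond or box
with guard $r$ and argument $\psi$, obtain $r_i$ from $r$ by replacing each test
$\theta?$ by $\theta_i?$. The formulas $\dia{r_i}\psi_i$ and
$\mathrm{Inf}(r_i,\psi_i)$ say that $G_i$ is non-empty and infinite,
respectively. With $\neg\psi_i$ in place of $\psi_i$ they say the same about
$B_i$. By $(\ast)$, fixed Boolean combinations of these formulas give
$\chi_1,\dots,\chi_4$. The guard lengths sum to at most $n$, so the total size is
$\Oh(n^3)$.
\end{proof}

\subsection{Model Checking and Synthesis}

We turn to the algorithmic consequences. Transition systems, game graphs, and
Markov chains are finite, and their states are labeled by letters of $\Sigma$.
Probabilities are rational.

\begin{problem}
\label{prob}
Let a formula $\varphi$ of size $n$ and $\beta\in\Bf$ be given.
\begin{enumerate}
\item[(a)] Decide whether all traces of a transition system $\mathcal S$ lie in
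$L(\varphi,\beta)$.
\item[(b)] Decide whether Player~0 can enforce $L(\varphi,\beta)$ from a given
vertex of a game graph, and if so, compute a finite-state winning strategy.
\item[(c)] Compute the probability of $L(\varphi,\beta)$ in a Markov chain
$\mathcal M$.
\end{enumerate}
\end{problem}

For rLDL, (a) is \textsc{PSpace}-complete and (b) is
\textsc{2ExpTime}-complete~\cite{NWZ19}. Theorem~\ref{thm:main} yields the
following explicit bounds.

\begin{corollary}
\label{cor:alg}
For rLDL, (a) is solvable in time $2^{\Oh(n)}|\mathcal S|^{\Oh(1)}$, strategies
with $2^{2^{\Oh(n)}}$ memory states suffice in (b), and (c) is solvable in time
$2^{\Oh(n)}|\mathcal M|^{\Oh(1)}$.
\end{corollary}

\begin{proof}
For (a), test the product of $\mathcal S$ with the automaton for the complement
for emptiness. For (b), a B\"uchi automaton with $K$ states has an equivalent
deterministic parity automaton with $2^{\Oh(K\log K)}$ states and $\Oh(K)$
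priorities~\cite{Pit07}. Its product with the game graph is a parity game, in
which positional strategies suffice~\cite{GTW02}. For (c), the probability of the
language of an unambiguous B\"uchi automaton in a Markov chain is computable in
time polynomial in the sizes of both~\cite[Theorem~3]{BKKMW}.
\end{proof}

\section{Robust Linear Dynamic Logic with Last Matches}
\label{sec:last}

Footnote~3 of~\cite{NWZ19} describes another reading of ``almost all'' and
``infinitely many'' for finite sets of matches. We call it the \emph{last-match
semantics}. It changes two entries of the table in Section~\ref{sec:semantics}:
for $i\in\{2,3\}$ and finite non-empty $R_i$, we now have
\[
b'_i=1\quad\text{iff}\quad\max R_i\in G_i .
\]
Everything else is unchanged. Values still lie in $\Bf$, for boxes by the
maximization and for diamonds because $G_i\subseteq G_{i+1}$. The conclusion
of~\cite{NWZ19} asks whether this semantics can be translated into alternating
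automata without a blowup. The answer is negative, and the exact cost is a
logarithmic factor.

\begin{theorem}
\label{thm:last}
Under the last-match semantics, the following hold.
\begin{enumerate}
\item For every formula $\varphi$ of size $n\ge2$ and every $\beta\in\Bf$, both
$L(\varphi,\beta)$ and its complement are recognized by weak alternating automata
with $\Oh(n\log n)$ states, and by unambiguous B\"uchi automata with
$2^{\Oh(n\log n)}$ states.
\item If $|P|\ge3$, then for every $h\ge1$ there is a formula $\varphi$ of size
$\Oh(h)$ such that every B\"uchi automaton for $L(\varphi,1111)$ has at least
$h!$ states, and every alternating parity automaton for it has at least
$\log_2(h!)$ states.
\end{enumerate}
\end{theorem}

\subsection{Upper Bound}

To find the last match, we compare how long the states of a guard keep producing
matches. One variable for each pair of states would cost quadratically many
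variables. Instead, we store the rank of each state in binary, much as
alternating automata on finite words encode backward deterministic
ones~\cite{CKS81}. On infinite words, such an encoding is circular if a rank
depends on the whole next level. We avoid this by consulting only an initial
segment of the ranking. As in inductive counting~\cite{Imm88,Sze88}, its
cardinality certifies that nothing has been left out.

\begin{lemma}
\label{lem:lastsystem}
Lemma~\ref{lem:system} holds for the last-match semantics, with $\Oh(n\log n)$
variables and with $F$ computable in polynomial space.
\end{lemma}

\begin{proof}
We proceed as in Lemma~\ref{lem:system}. For each box $\rbox r\psi$ and each
$i\in\{2,3\}$, it suffices to add a layer that detects whether $R_i$ is finite
and non-empty with $\max R_i\in G_i$.

Call a vertex of the match graph \emph{productive} if it reaches a final vertex.
The variables $e_q$ tell which vertices on levels $t$ and $t+1$ are productive.
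For a productive vertex $v$, let $\lambda(v)\in\N\cup\{\infty\}$ be the supremum
of the levels of the final vertices it reaches. Call $v$ \emph{bounded} if it is
productive and $\lambda(v)<\infty$. The \emph{code} of a bounded vertex $v$
consists of
\begin{itemize}
\item its \emph{rank}, the number of productive vertices $v'$ on the same level
with $\lambda(v')\le\lambda(v)$, and
\item its \emph{color}, the bit $V_i(\lambda(v),\psi)$.
\end{itemize}
Codes are written with a fixed number $\Oh(\log|Q|)$ of bits. The new layer has a
variable $c_{q,j,b}$ for each $q\in Q$, each bit position $j$, and each
$b\in\{0,1\}$. In the \emph{intended valuation}, $c_{q,j,b}(t)$ holds iff $(q,t)$
is bounded and bit $j$ of its code is $b$. The variable stating that $(\qin_r,t)$
has color $1$ is then the one we need.

\emph{The rules.} A \emph{certificate} at $t$ is a possibly empty set
$S\subseteq Q$ of states that are productive on level $t+1$, together with a rank
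$\rho_s\in\{1,\dots,|S|\}$ and a color $\gamma_s$ for each $s\in S$. Let $S^-$ be
the set of states $q$ such that $(q,t)$ is productive and all its productive
successors have their state in $S$. For $q\in S^-$, let $g(q)$ be the largest
$\rho_s$ among these successors, or $0$ if there are none. The certificate
\emph{predicts} for $q\in S^-$ the rank
\[
|\{q'\in S^-\mid g(q')\le g(q)\}| .
\]
It predicts the color $V_i(t,\psi)$ if $g(q)=0$. Otherwise it predicts $\gamma_s$
for the first productive successor $s$, in a fixed order of $Q$, with
$\rho_s=g(q)$.

A certificate is \emph{supported} if $c_{s,j,b}(t+1)$ holds whenever $s\in S$ and
bit $j$ of $(\rho_s,\gamma_s)$ is $b$. The rule for $c_{q,j,b}(t)$ requires a
supported certificate with $q\in S^-$ that predicts for $q$ a code whose bit $j$
is $b$. This rule is monotone in the new layer. It can be evaluated in polynomial
space by enumerating the certificates.

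\emph{Correct certificates predict correctly.} Call a certificate \emph{correct}
if for each $s\in S$ the vertex $(s,t+1)$ is bounded and has code
$(\rho_s,\gamma_s)$. Consider a correct certificate. If $S\ne\emptyset$, pick
$s\in S$ with $\lambda(s,t+1)$ maximal. The productive vertices on level $t+1$
with $\lambda$-value at most $\lambda(s,t+1)$ include all of $S\times\{t+1\}$,
and there are $\rho_s\le|S|$ of them. So they are exactly $S\times\{t+1\}$. Hence
every other productive vertex on level $t+1$ has a strictly larger
$\lambda$-value than all vertices of $S\times\{t+1\}$. For $S=\emptyset$ this is
vacuous.

For a productive vertex $(q,t)$, the value $\lambda(q,t)$ is the maximum of
$\lambda$ over its productive successors, which exceeds $t$, or it is $t$ if
there are none. It follows that the vertices of $S^-\times\{t\}$ are bounded, and
that all other productive vertices on level $t$ have strictly larger
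$\lambda$-values. Ranks on one level are ordered exactly like $\lambda$-values.
Thus for $q,q'\in S^-$ we have $\lambda(q',t)\le\lambda(q,t)$ iff
$g(q')\le g(q)$. So the predicted rank is the true one. The same description of
$\lambda(q,t)$ shows that the predicted color is the true one.

\emph{The solution is the intended valuation.} A certificate supported by the
intended valuation is correct. So this valuation is closed under the rules, and
it contains the least solution.

Conversely, let $(q,t)$ be bounded. We show by induction on $\lambda(q,t)-t$ that
its intended variables hold in the solution. Let $S$ consist of the states $s$
such that $(s,t+1)$ is productive and $\lambda(s,t+1)\le\lambda(q,t)$. Equip them
with their true codes. Their ranks are at most $|S|$, so this is a correct
certificate, and $q\in S^-$. For $s\in S$ we have
$\lambda(s,t+1)-(t+1)<\lambda(q,t)-t$, so the certificate is supported by
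induction. In the base case, $S$ is empty. The certificate predicts the true code
of $(q,t)$, which completes the induction.

Each new layer has $\Oh(|Q|\log|Q|)$ variables with $|Q|=2|r|$. Summing over all
guards gives $\Oh(n\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}, part 1]
Lemmas~\ref{lem:lastsystem} and~\ref{lem:uba} give the unambiguous automata. It
remains to turn a system with $N$ variables into a weak alternating automaton
with $2N$ states. For each variable $x$, take a rejecting state $x$ and an
accepting state $\bar x$. Transitions are defined layer by layer. For
$x\in X_\ell$, let $\delta(x,a)$ be the disjunction of
\[
\bigwedge_{y\in T}\delta(y,a)\wedge
\bigwedge_{y\in X_{<\ell}\setminus T}\delta(\bar y,a)\wedge
\bigwedge_{y\in T'}y\wedge
\bigwedge_{y\in X_{<\ell}\setminus T'}\bar y\wedge
\bigwedge_{z\in U}z
\]
over all $T,T'\subseteq X_{<\ell}$ and $U\subseteq X_\ell$ with
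$x\in F(a,T,T',U)$. Let $\delta(\bar x,a)$ be the dual formula, with barred and
unbarred states exchanged. Every cycle stays within the barred or within the
unbarred states of one layer, so the automaton is weak. By duality~\cite{MS87},
the states $x$ and $\bar x$ accept complementary languages.

Let $T_0T_1\cdots$ be the solution on $w$. We show by induction on $\ell$ that
$x\in X_\ell$ accepts the suffix of $w$ at $t$ iff $x\in T_t$. By the induction
hypothesis, the first four conjunctions can be met at position $u$ iff
$T=T_u\cap X_{<\ell}$ and $T'=T_{u+1}\cap X_{<\ell}$. Every branch of an
accepting run must leave $X_\ell$, and by K\"onig's lemma all branches do so by a
common position $d$. By backward induction on $t$, such a run exists iff
$x\in U^d_t$. The claim now follows from Lemma~\ref{lem:settled}. Finally, choose
$v_{\varphi,i}$ or its barred copy as the initial state.
\end{proof}

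\subsection{Lower Bound}

The witness is a formula that compares two permutations. Offsets within frames
serve as names, so that a guard of linear length can handle $h$ names over a
fixed alphabet.

\begin{proof}[Proof of Theorem~\ref{thm:last}, part 2]
We use the notation of Section~\ref{sec:lower} with frame length $2h$. Let
\begin{align*}
r&=\bigl(\true?+((\neg\ly)^*;\ly?)\bigr);(\true^{2h})^*;(\lgood\vee\lbad)?,\\
\varphi&=\rbox{\true^*;\lx?}\bigl(\rbox r\lbad\to\rbox r\lgood\bigr).
\end{align*}
All tests are propositional, so the match sets do not depend on the bit. For a
permutation $\pi$ of $\{0,\dots,h-1\}$, let
\[
u_\pi=\prod_{j=0}^{h-1}\lx_{\pi(j)}\,\ly_{h+j},
\qquad
v_\pi=\Bigl(\,\prod_{j=0}^{h-1}\lbad_{h+j}\,\lgood_{\pi(j)}\Bigr)\lblank^\omega ,
\]
where products denote concatenation in increasing order of $j$.

Consider the trace $u_\pi v_\sigma$ and the letter $\lx$ in its frame
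$\lx_{\pi(j)}$. From there, $r$ matches the letters $\lgood$ and $\lbad$ at the
offsets $\pi(j)$ and $h+j$. So there are exactly two matches. Numbering the
frames of $v_\sigma$ from $0$, they are the $\lbad$ in frame $2j$ and the
$\lgood$ in frame $2\sigma^{-1}(\pi(j))+1$.

If the $\lgood$ comes last, then $\rbox r\lgood$ has value $0111$ and
$\rbox r\lbad$ has value $0001$. Otherwise these values are exchanged. Hence the
implication has value $1111$ iff $\sigma^{-1}(\pi(j))\ge j$. The formula
$\varphi$ has value $1111$ iff this holds for all $j$. The only permutation that
decreases no element is the identity. Therefore
$u_\pi v_\sigma\in L(\varphi,1111)$ iff $\pi=\sigma$, and Lemma~\ref{lem:fool}
applies with $K=h!$.
\end{proof}

\subsection{Model Checking and Synthesis}

The larger automata do not affect the complexity classes.

\begin{corollary}
Under the last-match semantics, Problem~\ref{prob}(a) is \textsc{PSpace}-complete
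and Problem~\ref{prob}(b) is \textsc{2ExpTime}-complete.
\end{corollary}

\begin{proof}
We use the algorithms of Corollary~\ref{cor:alg}. States of the B\"uchi automata
have polynomial length, and transitions can be tested in polynomial space. So the
emptiness test in (a) can be run on the fly in polynomial space. The parity game
in (b) has doubly exponentially many vertices and exponentially many priorities,
and can thus be solved in doubly exponential time~\cite{GTW02}. On formulas
without implications, the first bit is still the semantics of LDL, for which both
problems are hard~\cite{FZ17}.
\end{proof}

\section{Robust and Prompt Linear Dynamic Logic with a Given Bound}
\label{sec:prompt}

Finally, we return to the semantics of Section~\ref{sec:semantics} and add the
prompt diamond $\pdia r\psi$. With respect to a bound $k\in\N$, its $i$-th bit at
position $t$ is $1$ iff $G_i$ contains a position $u\le t+k$. We allow negations,
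implications, and tests without restriction. The resulting logic therefore
contains rPrompt-LDL~\cite[Section~5]{NWZ19}.

\begin{theorem}
For every formula $\varphi$ of size $n$ of this logic, every $\beta\in\Bf$, and
every given $k\in\N$, the traces on which $\varphi$ has value at least $\beta$
with respect to $k$ are recognized by an unambiguous B\"uchi automaton with
$(k+2)^{\Oh(n)}$ states.
\end{theorem}

\begin{proof}
For a prompt subformula $\chi=\pdia r\psi$ and a bit $i$, let $D(q,t)$ be the
distance from $(q,t)$ to a good vertex, capped at $k+1$. Then $V_i(t,\chi)=1$ iff
$D(\qin_r,t)\le k$. With $\min\emptyset=\infty$, we have
\begin{equation}
\label{eq:dist}
D(q,t)=
\begin{cases}
0&\text{if $(q,t)$ is good},\\
\min\bigl\{k+1,\ 1+\min_{q\to_tq'}D(q',t+1)\bigr\}&\text{otherwise.}
\end{cases}
\end{equation}
No other function into $\{0,\dots,k+1\}$ satisfies~\eqref{eq:dist}. Indeed, by
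induction on $c\le k$, any such function is at most $c$ exactly on the vertices
of distance at most $c$.

Extend the alphabet by a vector of $\Oh(n)$ counters with values in
$\{0,\dots,k+1\}$, one for each triple $(\chi,i,q)$. Build the system of
Lemma~\ref{lem:system} over this alphabet. For a prompt subformula $\chi$, let
the rule for $v_{\chi,i}$ say that the counter of $(\chi,i,\qin_r)$ is at most
$k$. Let $\mathfrak B$ be the automaton of Lemma~\ref{lem:uba}, with $\mathcal I$
chosen according to $\beta$ as before.

The desired automaton has states $(s,D)$, where $s$ is a state of $\mathfrak B$
and $D$ is a counter vector. Such a state is initial or accepting iff $s$ is.
There is an $a$-transition from $(s,D)$ to $(s',D')$ iff $\mathfrak B$ moves from
$s$ to $s'$ on $(a,D)$ and the vectors $D,D'$ satisfy~\eqref{eq:dist}. Here edges
and good vertices are computed from $a$ and the first component of $s$.

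On an accepting run, the first components form the solution on the annotated
trace. By induction on subformulas, using the uniqueness for~\eqref{eq:dist}, all
counters and all variables $v_{\chi,i}$ have their intended values. So the trace
has value at least $\beta$, and the annotation is unique. As $\mathfrak B$ is
unambiguous, the run is unique too. Conversely, if the value is at least $\beta$,
the intended annotation yields an accepting run. The number of states is
$2^{\Oh(n)}(k+2)^{\Oh(n)}=(k+2)^{\Oh(n)}$.
\end{proof}

\section{Conclusion}

Robust LDL compiles into unambiguous B\"uchi automata with $2^{\Oh(n)}$ states,
just as LTL does, and into LDL with shared subformulas at cubic cost. Over three
atomic propositions, a logarithmic factor in the exponent becomes necessary if
one asks for separated automata or adopts the last-match semantics. For that
semantics, we have determined the optimal number of alternating states up to a
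constant factor.

We do not know whether the cubic bound of Theorem~\ref{thm:ldl} is optimal, nor
whether the last-match semantics has a polynomial translation into LDL. It would
also be interesting to compare an implementation of Lemma~\ref{lem:uba} with the
construction of~\cite{LSV23} in probabilistic model checking.

\end{document}
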